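\documentclass[onecolumn,11pt,a4paper,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Queuing, Serial Recall and Minimal Synchrony in Hebbian Networks with Fast Depression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a Hebbian network with fast synaptic depression, in which a random fraction $\rho$ of the nodes is updated at each step, can remember the order of a list, although its weights are symmetric and its $M$ patterns are independent and unbiased. At low enough temperature, in a narrow open window of $\rho$ and the depression parameter $\Phi$ near $(1/2,0)$, the overlap map has at least $2^M(M-1)!$ coexisting stable cycles. Each recalls all the patterns almost perfectly, one at a time, in a cyclic order set by the initial state alone. With suitably scaled parameters, $N$ stochastic nodes keep the order of $M\asymp\log N/\log\log N$ patterns for $\exp(N^{1/5}/20)$ steps. We also find the least synchrony that permits switching at low temperature, namely $\rho_*=1/(1+\sqrt{1+\Phi})$ for fixed $\Phi>0$. For fixed $0<\rho<\rho_*$ and small load $M/N$, a recalled pattern is retained for a time exponential in $N$. For fixed $\rho_*<\rho<1$ and fixed $M$, every itinerary among the memories is followed by some orbit of the overlap map, not necessarily a stable one.
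\end{abstract}

\section{Introduction and definition of the model}

Many networks work by passing through a succession of states. Nervous systems do so when they produce a movement, search a memory or rehearse a list. The Hopfield network \cite{hopfield} accounts for the individual states but not for their succession: with fixed symmetric weights, deterministic sequential or parallel updating ends in a fixed point or a cycle of period two \cite{goles}. The usual remedy is to write the desired order into asymmetric couplings \cite{sk,kleinfeld}, and recent theories of sequential retrieval also store it in the couplings \cite{chaudhry,betteti}.

Marro, Torres, Cortes and Wemmenhove \cite{mtcw} proposed another source of motion. They combined fast synaptic depression \cite{cortes} with the simultaneous updating of only a fraction $\rho$ of the nodes. For one stored pattern they computed the value $\rho_c$ at which the memory state loses stability. For several patterns they observed irregular itinerancy in simulations, and associated it with $\rho\geq\rho_c$. Later studies described this regime numerically \cite{torres,silent,franciscis}. According to Ref.~\cite{torres}, the two--pattern mean--field map does not switch between different patterns when these are uncorrelated. Ref.~\cite{franciscis} found roaming in finite networks, with an onset that moves with the size, and concluded that the succession of visited patterns is unordered and unpredictable.

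Here we ask how much order this itinerancy can have, and how little synchrony it can do with. We show that the unmodified model, suitably tuned, acts as a first--in first--out queue that replays uncorrelated patterns in any order given to it. We then prove a sharp low--temperature lower bound on the synchrony needed for switching. The bound stays positive as the temperature goes to zero, whereas $\rho_c$ vanishes, and the queue attains it asymptotically.

The model is that of Ref.~\cite{mtcw}. There are $N$ nodes $\sigma_i=\pm1$ and $M\geq2$ patterns, whose entries $\xi_i^\mu$ we always take to be independent uniform signs. Write $\xi_i=(\xi_i^1,\dots,\xi_i^M)$, $\alpha=M/N$, and $\pi_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$ for the overlaps. The fields and weights are
\begin{equation}
h_i=\sum_{j\neq i}w_{ij}\sigma_j,\qquad
w_{ij}=\bigl[1-(1+\Phi)(1+\alpha)|\pi|^2\bigr]\frac1N\sum_\mu\xi_i^\mu\xi_j^\mu .
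\label{model}
\end{equation}
At each step a uniformly random set of $n=\rho N$ nodes is selected. These nodes independently take new values with means $\tanh\beta h_i$, where $\beta$ is the inverse temperature, and the others keep their values. Refs.~\cite{torres,silent,franciscis} use the opposite sign for $\Phi$ and the prefactor $(1+\alpha)^{-1}$. Our proofs apply to either prefactor.

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ its operator norm, while $\|\cdot\|_\infty$ is the maximum norm or its operator norm. The coordinate vectors are $e_\mu$, and $\mathbf 1=(1,\dots,1)$.

\section{Some explicit relations}

Set $r=1-\rho$ and $\theta=(1+\Phi)^{-1/2}$, and let a prime on a state denote the next step. Given $\sigma$,
\begin{equation}
\mathbb E\sigma_i'=r\sigma_i+\rho\tanh\bigl[g_N(\xi_i\cdot\pi-\alpha\sigma_i)\bigr],\qquad
g_N=\beta\bigl[1-(1+\alpha)|\pi|^2/\theta^2\bigr].
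\label{mean}
\end{equation}
The fluctuations obey, for any nonzero $c\in\mathbb R^N$ and $\tau>0$,
\begin{equation}
\mathbb P\bigl(|c\cdot(\sigma'-\mathbb E\sigma')|\geq\tau\bigr)\leq2\exp\bigl(-\tau^2/(4|c|^2)\bigr).
\label{conc}
\end{equation}
To see this, let $A_i$ be the mean of $e^{c_i\sigma_i'}$ given the selected set. It is a monotone function of the indicator that $i$ is selected. These indicators are negatively associated \cite{joag}, so the mean of a product of nonnegative functions of distinct indicators, all increasing or all decreasing, is at most the product of the means. Separating the two kinds of factors by Cauchy--Schwarz, and then using Jensen's inequality and Hoeffding's lemma, gives
\[
\mathbb Ee^{c\cdot\sigma'}=\mathbb E\prod_iA_i\leq\prod_i(\mathbb EA_i^2)^{1/2}
\leq\prod_i\bigl(\mathbb Ee^{2c_i\sigma_i'}\bigr)^{1/2}\leq e^{c\cdot\mathbb E\sigma'+|c|^2}.
\]
Chernoff's bound now yields (\ref{conc}).

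The mesoscopic equation of Ref.~\cite{mtcw} is the \textit{overlap map}
\begin{equation}
F(\pi)=r\pi+\rho\langle\xi\tanh(g\omega)\rangle,\qquad
\omega=\xi\cdot\pi,\qquad g=\beta(1-|\pi|^2/\theta^2),
\label{map}
\end{equation}
where $\langle\cdot\rangle$ averages over $\xi\in\{\pm1\}^M$. Let $\Delta$ be the $\ell^1$ distance between the empirical law of the $\xi_i$ and the uniform law. Bounding each term by its standard deviation shows that the mean of $\Delta$ is at most $(2^M/N)^{1/2}$. For bounded $\Phi$, equation (\ref{mean}) gives, in every state,
\begin{equation}
\|\mathbb E\pi'-F(\pi)\|_\infty\leq\Delta+O(\beta M^3/N).
\label{bias}
\end{equation}
For fixed parameters the network therefore follows $F$ over any finite time, in probability, as $N\to\infty$.

The map $F$ preserves $[-1,1]^M$ and commutes with permutations and sign changes of the coordinates. Its derivative is
\begin{equation}
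\partial_\nu F_\mu=r\delta_{\mu\nu}+\rho\bigl\langle\xi^\mu\sech^2(g\omega)\,
(g\xi^\nu-2\beta\theta^{-2}\pi_\nu\omega)\bigr\rangle .
\label{jac}
\end{equation}
Since $\omega-\xi^\mu\pi_\mu$ does not depend on $\xi^\mu$, we also have
\begin{equation}
F_\mu=m_\mu\pi_\mu,\qquad
m_\mu=r+\rho g\int_0^1\bigl\langle\sech^2[g(\omega-\tau\xi^\mu\pi_\mu)]\bigr\rangle\,d\tau .
\label{mult}
\end{equation}

In particular, each pattern axis is invariant. At $\pi=xe_1$ with $x>0$ one has $F=f(x)e_1$ and $DF=\diag(f'(x),m,\dots,m)$, where
\begin{equation}
f(x)=rx+\rho\tanh u,\qquad m=r+\rho\,\psi(u)/x,\qquad u=\beta x(1-x^2/\theta^2),
\label{axis}
\end{equation}
and $\psi(u)=u\sech^2u$. We shall use that $|\psi|<0.448$, and that $\phi(u)=\tanh u-\psi(u)$ is odd and increases strictly from $-1$ to $1$. Note that $xm=f(x)-\rho\phi(u)$.

For $\beta>1$ there is one positive fixed point $p$ of $f$, and we call $\pm pe_\mu$ the \textit{memory states}. For fixed $\Phi>0$ one has $p\to\theta$ as $\beta\to\infty$, and equation (8) of Ref.~\cite{mtcw} gives $\rho_c\sim(1+\Phi)/(\beta\Phi)$. The value relevant to switching will instead be
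\begin{equation}
\rho_*(\Phi)=\frac{\theta}{1+\theta}=\frac1{1+\sqrt{1+\Phi}} .
\label{rhostar}
\end{equation}
The weights change sign at $x=\theta$, and one step with reversed weights can lower the overlap to $r\theta-\rho$. This is zero precisely when $\rho=\rho_*$.

\section{Three main results}

We begin with the queue. A \textit{list} is an ordering $\mu_1,\dots,\mu_M$ of the patterns together with signs $s_1,\dots,s_M$, both extended periodically. Put $L=\log\beta$, and define the integer $k$ and the numbers $\Lambda$ and $z_j$ by
\begin{equation}
L\leq\Lambda=2^{-k-1}\beta<2L,\qquad z_j=\beta^{-3/2}\Lambda^{1-j}\quad(1\leq j\leq M).
\label{scales}
\end{equation}
A \textit{cue} for the list is any state with $z_j/2\leq s_j\pi_{\mu_j}\leq2z_j$ for $1\leq j\leq M$. Thus earlier items have larger overlaps, and each overlap only needs to be right within a factor of two.

\begin{result}\label{queue}
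Let $\beta$ exceed a sufficiently large absolute constant, and let $2\leq M\leq L/(4\log(2L))$. There is a nonempty open set $W$ of pairs $(\rho,\Phi)$, on which
\[
0<\Phi=O(L/\beta),\qquad \rho=\rho_*(\Phi)+\frac{L}{16\beta}+O(1/\beta),
\]
such that the following holds at each point of $W$, for all lists at once.

(i) For each list, $F$ has an attracting cycle of period $M(k+1)$ whose basin contains all the cues for that list. Starting from any such cue,
\begin{equation}
\bigl\|\pi\bigl(j(k+1)-1\bigr)-s_je_{\mu_j}\bigr\|_\infty\leq9L/\beta,\qquad j=1,2,\dots
\label{recall}
\end{equation}
Lists that are not rotations of each other give different cycles, so there are at least $2^M(M-1)!$ attracting cycles.

(ii) Let $N\geq\beta^{10}$ and $n=\lfloor\rho N\rfloor$. With probability $1-o(1)$ over the patterns, every list has a cue in $\{\pm1\}^N$, and from every cue the stochastic network satisfies (\ref{recall}) up to time $\exp(N\beta^{-8}/20)$ with probability $1-o(1)$. Both $o(1)$ terms vanish as $N\to\infty$, uniformly in the other parameters.
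\end{result}

Taking $\beta=N^{1/10}$ allows $M\sim\log N/(40\log\log N)$. One network then supports $N^{1/40-o(1)}$ different tours, each lasting at least $\exp(N^{1/5}/20)$ steps.

The mechanism has three stages. Near $\pi=0$ all overlaps are amplified equally. The largest one then takes over the updated nodes, while the nodes that are not updated preserve the ratios of the other overlaps. Finally the weights change sign, and one step resets the large overlap to a small value that hardly depends on its past. We tune this value so that the recalled item goes to the end of the queue.

\begin{proof}
By symmetry we take $\mu_j=j$ and $s_j=1$. Consider the parameters
\begin{equation}
\frac12-\frac{2\Lambda}\beta\leq\rho\leq\frac12,\qquad
\theta=1-\frac{4\Lambda+\gamma}\beta,\qquad
\Bigl|\gamma-\frac14\log(8\beta)\Bigr|<\beta^{-1/2}.
\label{par}
\end{equation}
Let $Z=\diag(z_1,\dots,z_M)$, and follow the orbit of $\pi(0)=Z\zeta$, for $\zeta\in[1/4,4]^M$, during $k+1$ steps. Write $\pi=(x,y)$ with $x=\pi_1$. All estimates are for $\beta\to\infty$, uniformly in $M$, $\zeta$ and (\ref{par}), and $O(\cdot)$ applies entrywise to matrices. We have
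\[
M,k=O(L),\qquad\Lambda^M\leq\beta^{1/4},\qquad r^t=2^{-t}[1+O(L^2/\beta)]\quad(t\leq k).
\]

\textit{Amplification.} At time $0$, $g=\beta[1+O(\beta^{-3})]$ and all arguments of $\sech$ in (\ref{jac}) and (\ref{mult}) are $O(\beta^{-1/2})$. Hence, for all $\mu$,
\begin{equation}
m_\mu=\frac\beta2[1+O(L/\beta)],\qquad DF=\frac\beta2[I+O(L/\beta)].
\label{amp}
\end{equation}
It follows that $\beta^{-1/2}/9\leq x(1)\leq3\beta^{-1/2}$ and $\|y(1)\|_1=O(\beta^{-1/2}/\Lambda)$.

\textit{Recall.} We claim that
\begin{equation}
g>0\quad\text{and}\quad g\,(x-\|y\|_1)\geq6L\qquad\text{at times }1,\dots,k-1.
\label{sat}
\end{equation}
At a time when this holds, the arguments in (\ref{map}), in (\ref{jac}), and in (\ref{mult}) for $\mu\geq2$ have sign $\xi^1$ and modulus at least $6L$. Therefore
\begin{equation}
F_1=rx+\rho+O(\beta^{-12}),\quad m_\mu=r+O(\beta^{-11})\ \ (\mu\geq2),\quad DF=rI+O(\beta^{-11}).
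\label{rise}
\end{equation}
So, if (\ref{sat}) holds at times $1,\dots,t-1$, where $t\leq k$, then
\begin{equation}
1-x(t)=2^{1-t}[1+O(\beta^{-1/2})],\qquad\|y(t)\|_1=O(2^{-t}\beta^{-1/2}/\Lambda).
\label{orbit}
\end{equation}
We now prove (\ref{sat}) by induction. At $t=1$ the product in it is at least $\sqrt\beta/20$. For $2\leq t\leq k-1$, equation (\ref{orbit}) gives $x\geq0.49$, $|y|^2=o(\Lambda/\beta)$ and $1-x\geq(8-o(1))\Lambda/\beta$. Also, $1-\theta\leq(4.25+o(1))\Lambda/\beta$. If $x<0.9$, then $g\geq\beta/6$. If $x\geq0.9$, then
\[
g\geq\beta[(\theta-x)(\theta+x)-|y|^2]\geq7\Lambda .
\]
In both cases (\ref{sat}) holds at time $t$.

\textit{Reset.} Put $\varepsilon=L\beta^{-1/2}$. Since $2^{1-k}=4\Lambda/\beta$, at time $k$ we have
\[
\beta(x-\theta)=\gamma+O(\varepsilon),\qquad\|y\|_1=O(\beta^{-3/2}),\qquad g=-2\gamma+O(\varepsilon).
\]
The arguments considered in the previous stage now equal $-\xi^1[\frac12\log(8\beta)+O(\varepsilon)]$, so their $\sech^2$ is $[1+O(\varepsilon)]/(2\beta)$. Consequently
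\begin{equation}
x(k+1)=1-2\rho-\frac{2\Lambda}\beta+O(1/\beta),\qquad m_\mu=r+O(L/\beta)\quad(\mu\geq2).
\label{land}
\end{equation}
Equation (\ref{jac}) gives $\partial_1F_1=r-\rho+O(\varepsilon)=O(\varepsilon)$. This cancellation is the reason for our choice of $\gamma$. For $\nu\geq2$ the same equation gives $\partial_\nu F_\mu=r\delta_{\mu\nu}+O(L/\beta)$.

It remains to bound $\partial_1F_\mu$ for $\mu\geq2$. The term containing $g\xi^1$ is $O(L/\beta)$. In the other term, pair the two values of $\xi^\mu$. The derivative of $\omega\mapsto\omega\sech^2(g\omega)$ is $O(L/\beta)$ between the paired points, so $\langle\xi^\mu\omega\sech^2(g\omega)\rangle=O(|\pi_\mu|L/\beta)$. That term is thus $O(L\beta^{-3/2})$. Altogether, at time $k$,
\begin{equation}
DF=\tfrac12[\Pi+O(\varepsilon)],\qquad\Pi=\diag(0,1,\dots,1).
\label{fall}
\end{equation}

\textit{The return map.} Let $Q$ be the cyclic permutation $Qe_j=e_{j+1}$, and set
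\[
R(\zeta)=Z^{-1}Q^{-1}F^{k+1}(Z\zeta),\qquad S\zeta=(\zeta_2,\dots,\zeta_M,0).
\]
Multiplying (\ref{amp}), (\ref{rise}) and (\ref{fall}) gives $DF^{k+1}=\Lambda(\Pi+E)$ with $\|E\|_\infty=O(M\varepsilon)$. We have $\Lambda Z^{-1}Q^{-1}\Pi Z=S$ and $\|Z\|_\infty\|Z^{-1}\|_\infty=\Lambda^{M-1}$. Hence, with $\eta=\beta^{-1/5}$,
\begin{equation}
\|DR-S\|_\infty=O(\Lambda^MM\varepsilon)=O(L^2\beta^{-1/4})\leq\eta/4\qquad\text{on }[1/4,4]^M.
\label{DR}
\end{equation}
For $\mu\geq2$ the product of the $k+1$ multipliers $m_\mu$ is $\Lambda[1+O(L^2/\beta)]$. The first $M-1$ coordinates of $R(\mathbf 1)$ are therefore $1+O(L^2/\beta)$. Call the last one $\ell=x(k+1)/z_M$. Integrating (\ref{DR}) from $\mathbf 1$,
\begin{equation}
\|R(\zeta)-(\zeta_2,\dots,\zeta_M,\ell)\|_\infty\leq\eta\qquad\text{on }[1/4,4]^M.
\label{fifo}
\end{equation}

The number $\ell$ is continuous in $(\rho,\Phi)$. By (\ref{land}), it exceeds $2$ at the lower end of the range of $\rho$ in (\ref{par}) and is negative at the upper end. The set $W$ of parameters (\ref{par}) with $|\ell-1|<1/4$ is thus open and nonempty. On $W$, equation (\ref{land}) gives $\rho=\frac12-\Lambda/\beta+O(1/\beta)$, while
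\[
\rho_*=\frac12-\frac{4\Lambda+\gamma}{4\beta}+O(L^2/\beta^2).
\]
This proves the stated location of $W$.

\textit{The cycles.} Consider any sequence with $\zeta^{(0)}\in[1/2,2]^M$ such that, as long as $\zeta^{(j)}\in[1/4,4]^M$, the next term is within $2\eta$ of $S\zeta^{(j)}+\ell e_M$. Since $\|S\|_\infty=1$ and $S^M=0$, induction gives
\begin{equation}
\bigl\|\zeta^{(j)}-\ell\mathbf 1-S^j(\zeta^{(0)}-\ell\mathbf 1)\bigr\|_\infty\leq2M\eta=o(1).
\label{shadow}
\end{equation}
The vector $\ell\mathbf 1+S^j(\zeta^{(0)}-\ell\mathbf 1)$ lies in $[1/2,2]^M$. So the sequence never leaves $[1/4,4]^M$, and it is within $2M\eta$ of $\ell\mathbf 1$ for $j\geq M$.

By (\ref{fifo}) this applies to orbits of $R$, so $R^M$ maps $[1/2,2]^M$ into its interior. By (\ref{DR}) and $S^M=0$, its derivative has norm at most $(1+\eta)^M-1<1/2$. It therefore has a unique fixed point $\zeta^*$ in this box, which attracts the whole box. The point $R(\zeta^*)=R^{M+1}(\zeta^*)$ is also in the box and fixed by $R^M$, so it equals $\zeta^*$.

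Since $F$ commutes with $Q$,
\[
F^{j(k+1)}(Z\zeta)=Q^jZR^j(\zeta).
\]
Thus $Z\zeta^*$ lies on an attracting cycle, and (\ref{recall}) is (\ref{orbit}) at $t=k$. During the $j$th excursion all overlaps except the $j$th are $O(\beta^{-1/2})$. The period is hence $M(k+1)$, and the cycle determines the list up to rotation. This proves (i).

\textit{The finite network.} Put $\delta=\beta^{-4}$. By Markov's inequality, $\Delta\leq\delta/4$ except with probability at most $4\beta^{33/8}N^{-1/2}=o(1)$. Assume this event. Rounding $\rho N$ changes $F$ by at most $2/N$. Equations (\ref{conc}) and (\ref{bias}) then give
\[
\|\pi'-F(\pi)\|_\infty\leq\delta
\]
at each step, except with probability $2Me^{-N\delta^2/16}$. As $N\delta^2\geq N^{1/5}$, a union bound covers all times up to $e^{N\delta^2/20}$ with probability $1-o(1)$.

Compare one excursion of the network with the orbit of $F$ from the same point $Z\zeta$. At time $1$ they are within $\delta$. At times $1,\dots,k$ the exact orbit has $\|DF\|_\infty\leq0.6$. The second partial derivatives of $F$ on $[-1,1]^M$ are $O(\beta^2M^2)$, so $DF$ is $\beta^3$--Lipschitz, and $\|DF\|_\infty\leq2/3$ within distance $3\delta$ of these points. The two trajectories therefore stay within $3\delta$ throughout the excursion. In the variable $\zeta$ the additional error is at most $3\delta/z_M\leq\eta$. Hence (\ref{shadow}) applies to the network, and (\ref{recall}) follows.

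Finally, draw the $\sigma_i$ independently with means $\sum_js_jz_j\xi_i^{\mu_j}$. By $\Delta\leq\delta/4$ and Hoeffding's inequality, with positive probability each $\pi_{\mu_j}$ is within $\delta$ of $s_jz_j$. Since $\delta=o(z_M)$, every list has a cue.
\end{proof}

One may also choose $|\ell+1|<1/4$ and redefine $Qe_M=-e_1$. The same proof then gives attracting cycles of period $2M(k+1)$ that visit every pattern and every antipattern.

The queue updates about half of the nodes at a time. We show next that this cannot be reduced to a smaller fixed fraction. The bound concerns the stochastic network itself and allows a number of patterns proportional to $N$.

\begin{result}\label{lower}
Fix $\Phi_0\geq0$, $0<\rho_0<\rho_*(\Phi_0)$ and $0<a<(1-\rho_0)(1+\Phi_0)^{-1/2}-\rho_0$. There is $\delta>0$ such that, for each $0<\varepsilon\leq\delta$, the following holds for some $c>0$, all large $N$ and all $M\leq\varepsilon^4N$, with probability at least $1-e^{-cN}$ over the patterns.

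Suppose that $|\rho-\rho_0|$, $|\Phi-\Phi_0|$ and $1/\beta$ are at most $\delta$, and that the initial state satisfies, for some $\mu$ and some sign $s$,
\[
s\pi_\mu\geq a,\qquad\Bigl(\sum_{\nu\neq\mu}\pi_\nu^2\Bigr)^{1/2}\leq a\varepsilon/2 .
\]
Then, with probability at least $1-e^{-cN}$, one has $s\pi_\mu\geq a$ and $\sum_{\nu\neq\mu}\pi_\nu^2\leq\varepsilon^2$ at all times up to $e^{cN}$.
\end{result}

\begin{proof}
Implied constants depend only on $a$. We first linearize one step around the axis, uniformly in $\beta$, and then construct a trapping region.

\textit{The patterns.} We use Theorem 5.39 of Ref.~\cite{vershynin}. For absolute constants $C_0,c_0>0$, the singular values of an $l\times M$ matrix of independent uniform signs, $l\geq M$, are within $C_0\sqrt M+\tau$ of $\sqrt l$, except with probability $2e^{-c_0\tau^2}$. Apply this to the pattern matrix $X$ with $\tau=\varepsilon^2\sqrt N$. Apply it also, with $\tau=\varepsilon^{1/4}\sqrt N$, to each of the $e^{O(\varepsilon\log(1/\varepsilon))N}$ submatrices with $\lceil4\varepsilon N\rceil$ rows. For small $\varepsilon$ we obtain, except with exponentially small probability,
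\begin{equation}
\|N^{-1}X^TX-I\|=O(\varepsilon^2),\qquad\|X_B\|=O(\varepsilon^{1/4}\sqrt N)
\label{good}
\end{equation}
for all sets $B$ of at most $4\varepsilon N$ rows. These properties are unaffected by permuting the columns or changing signs of rows and columns. We may thus take $\mu=s=1$ and $\xi_i^1=1$ for all $i$. Write $X=(\mathbf 1,\Xi)$ and $\pi=(x,y)$.

\textit{One step.} Suppose that $x\geq a$ and $|y|\leq\varepsilon$. Set $u=g_Nx$ and $b=\Xi y-\alpha\sigma$, so that $|b|\leq2\varepsilon\sqrt N$. Then
\[
\tanh\beta h_i=\tanh[g_N(x+b_i)]=\tanh u+\frac{\psi(u)}xb_i+d_i,
\qquad|d_i|\leq\frac{10}{a^2}\min(|b_i|,b_i^2),
\]
whatever the value of $g_N$. Indeed, for $|b_i|\leq a/2$ the second derivative in $b_i$ is at most $2g_N^2\sech^2(g_Na/2)\leq8/a^2$ in modulus. For larger $|b_i|$ one uses $|d_i|\leq2+|b_i|/a$.

The set $B=\{i:|b_i|>\sqrt\varepsilon\}$ has at most $4\varepsilon N$ elements. By (\ref{good}), its contribution to $N^{-1}\Xi^Td$ has norm $O(\varepsilon^{5/4})$, and that of its complement has norm $O(\varepsilon^{3/2})$. Also, $N^{-1}\Xi^T\mathbf 1$ and $N^{-1}\Xi^Tb-y$ have norm $O(\varepsilon^2)$.

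For the noise, apply (\ref{conc}) with $\tau=8\varepsilon^2$ to the vectors $Xv/N$, where $v$ ranges over a $\frac12$--net of the unit sphere with at most $5^M$ points. This gives $|\pi'-\mathbb E\pi'|\leq16\varepsilon^2$ except with probability $2\cdot5^Me^{-4\varepsilon^4N}\leq2e^{-2\varepsilon^4N}$. Outside this event, (\ref{mean}) yields
\begin{equation}
x'=rx+\rho\tanh u+O(\varepsilon),\qquad
\bigl|y'-[r+\rho\psi(u)/x]\,y\bigr|=O(\varepsilon^{5/4}).
\label{step}
\end{equation}

\textit{The zero--temperature inequality.} In this paragraph $\rho,r,\theta$ take their values at $(\rho_0,\Phi_0)$, so that $r\theta-\rho>a$. Choose $\rho<\kappa<\rho/r$ and a continuous $\chi:\mathbb R\to[0,1]$ equal to $1$ for $x\leq r\theta$ and to $0$ for $x\geq\theta$. Define
\[
V(x)=x+\kappa\chi(x)\quad(a\leq x\leq\theta+\rho),\qquad V(x)=a\quad(x>\theta+\rho).
\]
Then $a\leq V\leq2$. Call $(x,u)\in[a,1]\times[-\infty,\infty]$ \textit{admissible} if $u=+\infty$ when $x<\theta$ and $u=-\infty$ when $x>\theta$. For such a pair put $\bar x=rx+\rho\tanh u$ and $m=r+\rho\psi(u)/x$, with $\psi(\pm\infty)=0$. From $r\theta-\rho>a$ we get $\bar x>a$ and $m>0$. We claim that
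\begin{equation}
\bar x<\theta+\rho\quad\text{and}\quad mV(x)<V(\bar x)\qquad\text{if }x\leq\theta+\rho.
\label{weight}
\end{equation}
There are three cases.
\begin{itemize}
\item If $x<\theta$, then $\bar x=rx+\rho$ and $mV(x)\leq rx+r\kappa<\bar x\leq V(\bar x)$.
\item If $x=\theta$ and $u>0$, then $\bar x\leq r\theta+\rho$ and $mV(x)=\bar x-\rho\phi(u)<\bar x\leq V(\bar x)$.
\item Otherwise $u\leq0$ and $\bar x\leq r\theta$, so $mV(x)=\bar x-\rho\phi(u)\leq\bar x+\rho<\bar x+\kappa=V(\bar x)$.
\end{itemize}

\textit{The trap.} Let $T=\{x\geq a,\ |y|\leq\varepsilon V(x)/2\}$, which contains the initial state. For small $\delta$, a step obeying (\ref{step}) cannot leave $T$. If this were false, there would be a sequence of such steps with $\delta\to0$. Along a subsequence, $(x,u)$ converges. The limit is admissible because $\beta\to\infty$ and $\alpha,|y|\to0$. Moreover $x'\to\bar x>a$.

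We may assume either that all terms have $x\leq\theta+\rho$ or that none has. In the first case, (\ref{step}) and (\ref{weight}) give
\[
\limsup2|y'|/\varepsilon\leq mV(x)<V(\bar x)=\lim V(x').
\]
In the second, $m=r$ and $\limsup2|y'|/\varepsilon\leq ra<\inf V$. Either way the steps eventually end in $T$, a contradiction. A union bound over $e^{cN}$ steps, with $c$ small, completes the proof.
\end{proof}

Result~\ref{lower} includes $\Phi_0=0$, where $\rho_*=1/2$. In the limit $\beta\to\infty$, $\Phi\to0$ of Result~\ref{queue}, no fixed fraction in $(0,1/2)$ therefore allows a recalled pattern to give way to another in less than exponential time, except with vanishing probability. The bound is also sharp for each fixed $\Phi>0$, in the following sense.

\begin{result}\label{sharp}
Fix $\Phi>0$, $\rho_*(\Phi)<\rho<1$ and $M\geq2$, and let $\beta$ be sufficiently large. For every $\varepsilon>0$ and every infinite sequence $v_1,v_2,\dots$ in $\{\pm e_1,\dots,\pm e_M\}$, some orbit of $F$ starts within $\varepsilon$ of $pv_1$ and passes successively within $\varepsilon$ of $pv_2,pv_3,\dots$. Between visits $j$ and $j+1$ it stays within $\varepsilon$ of the segments $[0,v_j]\cup[0,v_{j+1}]$.
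\end{result}

\begin{proof}
We show that the origin is a snap--back repeller \cite{marotto}, with one loop along each half--axis. Choose a constant $U$ with $\tanh U>\max(\theta,r\theta/\rho)$, which is possible because $\theta<1$ and $\rho>\rho_*$. Let
\[
J=\{x>\theta/\sqrt3:|u(x)|\leq U\}.
\]
This interval lies within $O(1/\beta)$ of $\theta$, and $f'\to-\infty$ uniformly on it. The endpoints of $f(J)$ tend to $r\theta-\rho\tanh U<0$ and $r\theta+\rho\tanh U>\theta$. Thus $f(J)\supset J\cup\{0\}$, and the successive preimages of $0$ in $J$ converge to $p$. Follow them until one is within $\varepsilon/2$ of $p$.

Next let $x_0=\theta-\beta^{-1/2}$. On $(0,x_0]$ we have $u\geq\sqrt\beta\,x$, and so $f(x)>x$ for large $\beta$. Also $f'>0$ there. Indeed, $u'\geq0$ up to $\theta/\sqrt3$, and beyond that point $u'\sech^2u\to0$ uniformly. Since $f(x_0)\to r\theta+\rho>\theta$, we have $f([0,x_0])\supset J$. We may therefore continue the backward orbit in $(0,x_0]$, where it decreases to $0$.

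Read forwards, this orbit leaves the origin, passes near $pe_1$ and lands on the origin. At each of its nonzero points $x>0$, $f(x)\geq0$ and $f'(x)\neq0$. The transverse multiplier is also nonzero: $m\geq r>0$ if $u\geq0$, and $xm=f(x)-\rho\phi(u)>0$ if $u<0$. So $DF$ is invertible along the loop.

As $DF(0)=(r+\rho\beta)I$, there is a ball $B_0$ about $0$, of radius less than $\varepsilon$, on which $F$ has a contracting inverse branch $H$ fixing $0$. Take a nonzero point $\pi^*$ of the loop in the interior of $B_0$, before the passage near $pe_1$, and let $F^l(\pi^*)=0$. On a small closed ball $B_1\subset B_0$ about $0$, the map $F^l$ has an inverse branch $\Psi:B_1\to B_0$ with $\Psi(0)=\pi^*$. Shrinking $B_1$, we may assume that orbits from $\Psi(B_1)$ stay within $\varepsilon/2$ of the orbit of $\pi^*$ for $l$ steps.

For large $i$, the map $G=H^i\circ\Psi$ sends $B_1$ into itself. By symmetry there is such a map $G_v$ for each $v=\pm e_\mu$. The compact sets $G_{v_1}\circ\dots\circ G_{v_j}(B_1)$ are nested, and any point of their intersection follows the loops $v_1,v_2,\dots$ in turn. Start the orbit at its passage near $pv_1$.
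\end{proof}

For small $\varepsilon$ the initial point has $\|\pi\|_1<1$. It is realized, as $N\to\infty$, by drawing the $\sigma_i$ independently with means $\xi_i\cdot\pi$. By (\ref{conc}) and (\ref{bias}) the network then follows any finite part of the itinerary with probability tending to one. Hence no trapping statement like Result~\ref{lower} can hold for $\rho_*<\rho<1$.

The confinement below $\rho_*$ is compatible with chaos. Fix $\Phi>0$ and $0<\rho<\rho_*$, and let $K$ be the preimage of $J$ in $[0,x_0]$. As $\beta\to\infty$ it shrinks to $(\theta-\rho)/r$, which lies strictly between $r\theta-\rho$ and $\theta$. For large $U$ and then large $\beta$, the intervals $J$ and $K$ are disjoint, $f(J)\supset J\cup K$ and $f(K)=J$. So $f$ has a point of period three and is chaotic in the sense of Ref.~\cite{liyorke}, while the network cannot leave its pattern.

The gap between $\rho_c$ and switching is already present for the parameters $\beta=20$, $\Phi=1/2$ of Figures 1 and 2 of Ref.~\cite{mtcw}, where $\rho_c=0.137$. Let $0<\rho\leq0.38$. On $[1/8,0.45]$ one has $u>2.44$, so $f(x)>x$ and $0<\psi(u)/x\leq20\sech^2u<1$. On $[0.45,1]$ one has $|\psi(u)|/x<1$ and $f(x)\geq\min(0.45r,r\theta-\rho)>1/8$. Thus $f$ maps $[1/8,1]$ into its interior, with $|m|<1$ throughout. By (\ref{mult}), a thin tube around this segment is invariant under $F$, and the other overlaps decay in it, for any fixed $M$.

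\section{Discussion}

We have obtained two limits to the itinerancy reported in Ref.~\cite{mtcw}, both for uncorrelated patterns at low temperature. It can be completely ordered: one choice of parameters supports a stable tour for every cyclic order of the memories and every choice of signs. On the other hand, it needs a synchronized fraction of at least $\rho_*$, which for fixed $\Phi>0$ exceeds $\rho_c$ by a factor of order $\beta$. The absence of mean--field switching between uncorrelated patterns \cite{torres} and the absence of order in the visits \cite{franciscis} are therefore not general properties of the model. The simulated itinerancy in Figure 3 of Ref.~\cite{mtcw}, at $\rho=0.50$ and $0.92$, does lie above $\rho_*(0.4)\simeq0.458$.

Coding serial order by a gradient of activations, from which the strongest item is selected and then suppressed, is the idea of competitive queuing and primacy models \cite{grossberg,houghton,page}. Cyclic reactivation of several items is also known in networks with slow thresholds, slow currents or slow synaptic variables \cite{horn,lisman,mi}. Factorially many cycles related by symmetry occur in oscillator arrays \cite{wiesenfeld}. What Result~\ref{queue} adds is a proof that selection, suppression and reinsertion all arise in (\ref{model}), whose only dynamical variables are the binary nodes and whose weights vary only by a common factor. Partial synchronization has a definite role here. By (\ref{rise}), the waiting items survive each step of a recall with the factor $1-\rho$, that is, in the nodes that are not updated. This gives a concrete form to the link between such nodes and working memory mentioned in Ref.~\cite{mtcw}.

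The other two proofs adapt known tools. Controlling crosstalk uniformly over states goes back to rigorous work on Hopfield capacity \cite{newman,komlos}. The distinction between chaos within an invariant subspace and instability transverse to it is developed in Ref.~\cite{ashwin}. The last step of Result~\ref{sharp} is Marotto's construction \cite{marotto}.

Several restrictions should be kept in mind. The window $W$ is narrow, and our constants require far larger $\beta$ and $N$ than those of the published simulations. We have not tested numerically how far the queue survives outside this range. We do not claim that the orbits of Result~\ref{sharp} are typical, so the onset of sustained roaming may lie above $\rho_*$. Result~\ref{lower} is not uniform as $\rho_0\to0$, and correlated patterns, such as those in Figure 5 of Ref.~\cite{mtcw}, are not covered.

Finally, a nonzero overlap is at least $1/N$ in modulus. A list coded by overlaps whose successive ratios are at least two can thus have at most $1+\log_2N$ items. Our construction reaches this order of magnitude up to a factor $\log\log N$. Whether that factor can be removed, and whether a different code allows much longer lists, remain open.

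\begin{thebibliography}{99}
\bibitem{hopfield} J.J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).
\bibitem{goles} E. Goles and J. Olivos, Discrete Math. \textbf{30}, 187 (1980).
\bibitem{sk} H. Sompolinsky and I. Kanter, Phys. Rev. Lett. \textbf{57}, 2861 (1986).
\bibitem{kleinfeld} D. Kleinfeld, Proc. Natl. Acad. Sci. USA \textbf{83}, 9469 (1986).
\bibitem{chaudhry} H.T. Chaudhry, J.A. Zavatone-Veth, D. Krotov and C. Pehlevan, arXiv:2306.04532 (2023).
\bibitem{betteti} S. Betteti, G. Baggio and S. Zampieri, arXiv:2603.03201 (2026).
\bibitem{mtcw} J. Marro, J.J. Torres, J.M. Cortes and B. Wemmenhove, \textit{Sensitivity, Itinerancy and Chaos in Partly--Synchronized Weighted Networks}, arXiv:cond-mat/0604662 (2006).
\bibitem{cortes} J.M. Cortes, J.J. Torres, J. Marro, P.L. Garrido and H.J. Kappen, Neural Comput. \textbf{18}, 614 (2006).
\bibitem{torres} J.J. Torres, J. Marro, J.M. Cortes and B. Wemmenhove, Neural Networks \textbf{21}, 1272 (2008); arXiv:0805.1210.
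\bibitem{silent} J. Marro, J.J. Torres and J.M. Cortes, J. Stat. Mech. P02017 (2008); arXiv:0710.3320.
\bibitem{franciscis} S. de Franciscis, J.J. Torres and J. Marro, arXiv:1007.4675 (2010).
\bibitem{joag} K. Joag-Dev and F. Proschan, Ann. Statist. \textbf{11}, 286 (1983).
\bibitem{vershynin} R. Vershynin, \textit{Introduction to the non-asymptotic analysis of random matrices}, arXiv:1011.3027 (2010).
\bibitem{marotto} F.R. Marotto, J. Math. Anal. Appl. \textbf{63}, 199 (1978).
\bibitem{liyorke} T.-Y. Li and J.A. Yorke, Amer. Math. Monthly \textbf{82}, 985 (1975).
\bibitem{grossberg} S. Grossberg, J. Math. Psychol. \textbf{17}, 199 (1978).
\bibitem{houghton} G. Houghton, in \textit{Current Research in Natural Language Generation}, edited by R. Dale, C. Mellish and M. Zock (Academic Press, London, 1990).
\bibitem{page} M.P.A. Page and D. Norris, Psychol. Rev. \textbf{105}, 761 (1998).
\bibitem{horn} D. Horn and M. Usher, Neural Comput. \textbf{3}, 31 (1991).
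\bibitem{lisman} J.E. Lisman and M.A.P. Idiart, Science \textbf{267}, 1512 (1995).
\bibitem{mi} Y. Mi, M. Katkov and M. Tsodyks, Neuron \textbf{93}, 323 (2017).
\bibitem{wiesenfeld} K. Wiesenfeld and P. Hadley, Phys. Rev. Lett. \textbf{62}, 1335 (1989).
\bibitem{newman} C.M. Newman, Neural Networks \textbf{1}, 223 (1988).
\bibitem{komlos} J. Koml\'os and R. Paturi, Neural Networks \textbf{1}, 239 (1988).
\bibitem{ashwin} P. Ashwin, J. Buescu and I. Stewart, Nonlinearity \textbf{9}, 703 (1996).
\end{thebibliography}

\end{document}
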